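\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\hE}{\hat{\mathcal{E}}}\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}\newcommand{\g}{\bm{g}}
\newcommand{\s}{\bm{s}}\newcommand{\bu}{\bm{u}}\newcommand{\bb}{\bm{b}}\newcommand{\bn}{\bm{n}}
\newcommand{\bw}{\bm{w}}\newcommand{\be}{\bm{e}}\newcommand{\bd}{\bm{d}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bP}{\bm{P}}\newcommand{\bU}{\bm{U}}
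\newcommand{\bW}{\bm{W}}\newcommand{\bM}{\bm{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rms}{rms}\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Why Divide by the Standard Deviation in Zeroth-Order Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive zeroth-order (ZO) methods divide the gradient estimate by the standard deviation $\sigma_t$ of the sampled function values. Their advantage has been explained by $(L_0,L_1)$-smoothness, which predicts no gain when $L_1=0$. We show that there is a nearly quadratic gain even on convex quadratics. Consider smooth convex problems of unrestricted dimension, with curvature trace $\tau$, initial distance $R$ and initial gap $\Delta$. For every $p\in[0,2]$, we prove that the method which divides by $\sigma_t^p$ has query complexity
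\[
\Theta\left(\frac{\tau R^2}{\eps}\Big(\frac{\Delta}{\eps}\Big)^{|1-p|}\min\Big\{\log\frac{\Delta}{\eps},\frac{1}{|1-p|}\Big\}\right).
\]
The vanilla method ($p=0$) thus needs order $\eps^{-2}$ queries, and no choice of batch size, smoothing parameter or decaying step sizes avoids this. The adaptive method ($p=1$) needs order $\eps^{-1}\log(1/\eps)$, and every other exponent loses a power of $\eps$. Moreover, no rule that chooses step sizes from the past trajectory, even with full knowledge of the objective, improves on the adaptive method's worst case by more than a constant factor.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize a function using only its values. They are used for policy search \citep{mania2018} and for fine-tuning language models \citep{malladi2023,dang2025}, where the dimension $d$ can be far larger than the number of queries. With a batch size $\ell$, a smoothing parameter $\alpha>0$ and independent directions $\s_i\sim\cN(\bm 0,\bI_d/\ell)$, the usual gradient estimate is
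\begin{equation}\label{eq:g}
\g(\x)=\sum_{i=1}^{\ell}\frac{f(\x+\alpha\s_i)-f(\x)}{\alpha}\,\s_i .
\end{equation}
Let $\sigma_t$ be the sample standard deviation of the values $f(\x_t+\alpha\s_i)$, and consider the update
\begin{equation}\label{eq:update}
\x_{t+1}=\x_t-\eta_t\,\frac{\g(\x_t)}{\sigma_t^{\,p}},\qquad p\in[0,2].
\end{equation}
The vanilla method is $p=0$, the adaptive method is $p=1$, and $p=2$ divides by the variance.

\citet{ye2026} show that $\sigma_t$ tracks the gradient norm, so that the adaptive method resembles normalized gradient descent. To argue that it beats the vanilla method, they invoke the lower bound of \citet{zhang2020} for fixed-step gradient descent on $(L_0,L_1)$-smooth functions. That advantage is already present with exact gradients, and it disappears when $L_1=0$. This leaves a natural question. \emph{Does normalization help on ordinary smooth problems, and if so, is the standard deviation the right quantity to divide by?}

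We answer both parts affirmatively for convex problems. Suppose that $f$ is smooth in the $\bH$-norm with $\tr(\bH)\le\tau$, that $\x_0$ is within distance $R$ of a minimizer, and that $f(\x_0)-f^*\le\Delta$. The goal is an iterate with $f(\x_t)-f^*\le\eps$. Our contributions are the following.
\begin{itemize}
\item We determine the dimension-free query complexity of \eqref{eq:update} with a constant step size, up to absolute constants, for every $p\in[0,2]$ (Corollary~\ref{cor:tight}). In particular, it is
\[
\Theta\Big(\frac{\tau R^2}{\eps}\cdot\frac{\Delta}{\eps}\Big)\ \text{ for }p=0\text{ and }p=2,
\qquad
\Theta\Big(\frac{\tau R^2}{\eps}\cdot\log\frac{\Delta}{\eps}\Big)\ \text{ for }p=1 .
\]
\item Each lower bound holds on a single convex quadratic, however the method is tuned to it. For the vanilla method, it covers every nonincreasing sequence of step sizes, including sequences computed from earlier iterations (Theorem~\ref{thm:lower}(a)).
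\item The adaptive method is optimal among step-size rules. Every rule based on the past trajectory needs $\Omega(\tau R^2\eps^{-1}\log(\Delta/\eps))$ queries in the worst case (Theorem~\ref{thm:lower}(b)).
\end{itemize}

Informally, the reason is as follows. A ZO step that advances by $v_t$ along the negative gradient also adds noise of variance about $v_t^2/\ell$ in every other direction. Nearly flat directions keep this noise for the whole run, and together they turn it into a loss of about $\tau v_t^2/\ell$. The method therefore has a budget $\sum_t v_t^2\lesssim\ell\eps/\tau$ with which to cover a given distance $\sum_t v_t$. The quickest way to do so is at constant speed, and this is what division by $\sigma_t$ provides. The vanilla method spends the budget early, while the gradient is large.

\subsection{Related Works}

\paragraph{Adaptive Zeroth-Order Methods.}
Standard-deviation scaling is used by \citet{mania2018} and \citet{dang2025}, and \citet{ye2026} analyze its convergence to stationary points. \citet{dbouk2026} study a related scalar normalizer and report that tuned ZO-SGD matches adaptive methods in fine-tuning experiments. Our separation concerns the worst case with exact function values. \citet{hoy2026} describe the random walk of normalized evolution strategies in flat directions, and \citet{dailey2026} compute the signal and noise of one update on quadratics. We show that this accumulated noise determines the query complexity. In first-order optimization, normalization by general powers of the gradient norm appears in \citet{levy2017}.

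\paragraph{Weak Dimension Dependency.}
For $L$-smooth convex functions, the vanilla method needs $\cO(dLR^2/\eps)$ queries \citep{nesterov2017}. Later work replaces $dL$ by a curvature trace, either for stationarity or under strong convexity or a Polyak--\L ojasiewicz condition \citep{malladi2023,yue2023,ye2025,akiyama2026}. The closest result is the $\cO(\tau/\eps)$ bound of \citet{yue2023} for the vanilla method on convex quadratics. Its constant involves the distance of the \emph{iterates} from the minimizer, and their distance parameter is the radius of the initial sublevel set. For a positive definite quadratic, the square of this radius is at least $2d(f(\x_0)-f^*)/\tau$. Our lower bound shows that it cannot be replaced by $R^2$. Our upper bound shows that normalization permits the replacement, beyond quadratics, at the price of one logarithm.

\paragraph{Path Length.}
\citet{gupta2021} prove that the worst-case length of gradient flow on quadratics grows as the square root of the logarithm of the condition number. The geometrically spaced eigenvalues in our hard instance follow this idea. Our upper bound adapts two other known devices: applying a concave function to the optimality gap \citep{bolte2010}, and following an auxiliary sequence from which the perturbations are removed \citep{mania2017}.

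\section{Preliminaries}

This section fixes the notation, the problem class and the algorithm.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\x}_{\bH}^2=\x^\top\bH\x$, and $\be_j$ for the $j$-th basis vector. For $\y\in\RR^\ell$ with mean $\bar y$, let
\[
\rms(\y)=\frac{\norm{\y}}{\sqrt\ell},\qquad
\sd(\y)=\Big(\frac1{\ell-1}\sum_{i=1}^\ell(y_i-\bar y)^2\Big)^{1/2},
\]
with $\sd(y)=|y|$ when $\ell=1$. The function $\sd$ is a seminorm, and $\sd(\y)\le\min\{\norm{\y},\sqrt2\rms(\y)\}$.

The symbols $\EE_t$, $\PP_t$ and $\Var_t$ condition on the directions drawn before iteration $t$. A sequence is \emph{predictable} if its $t$-th term is a function of those directions. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. None of them depends on $p$, $\ell$ or $d$.

\subsection{Problem Settings}

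\begin{assumption}\label{ass:smooth}
The function $f:\RR^d\to\RR$ is convex and differentiable. There is a positive semi-definite matrix $\bH$ with $\norm{\bH}\le L\le\tau$ and $\tr(\bH)\le\tau$ such that
\[
f(\x')\le f(\x)+\ip{\nabla f(\x),\x'-\x}+\tfrac12\norm{\x'-\x}_{\bH}^2\qquad\text{for all }\x,\x'\in\RR^d.
\]
\end{assumption}

\begin{assumption}\label{ass:init}
There is a minimizer $\x^*$, with value $f^*$, such that $\norm{\x_0-\x^*}\le R$ and $f(\x_0)-f^*\le\Delta$.
\end{assumption}

Assumption~\ref{ass:smooth} is the convex case of the smoothness condition of \citet{ye2026}, with $L_1=0$ and with $L_0$ absorbed into $\bH$. The initial gap is at most $LR^2/2$, so we always take $\Delta\le\tau R^2$. For a target accuracy $\eps\le\Delta/e$, define
\begin{equation}\label{eq:Phi}
\kappa=\frac\Delta\eps,\qquad\theta=|1-p|,\qquad k=\min\Big\{\log\kappa,\frac1\theta\Big\},\qquad\Phi_p=k\,\kappa^\theta ,
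\end{equation}
where $1/0=\infty$. Thus $k\ge1$, $\Phi_0=\Phi_2=\kappa$ and $\Phi_1=\log\kappa$.

\subsection{Algorithm Description}

\begin{algorithm}[ht]
\caption{Zeroth-Order Method with Normalization Exponent $p$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\x_0$, $p\in[0,2]$, batch size $\ell$, smoothing parameter $\alpha>0$, predictable step sizes $\eta_t>0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw independent $\s_{t,1},\dots,\s_{t,\ell}\sim\cN(\bm0,\bI_d/\ell)$ and form $\g(\x_t)$ by \eqref{eq:g}.
\STATE Set $\sigma_t=\sd\big(f(\x_t+\alpha\s_{t,1}),\dots,f(\x_t+\alpha\s_{t,\ell})\big)$ and update by \eqref{eq:update}.
\ENDFOR
\STATE {\bf Output:} the best of $\x_0,\dots,\x_T$.
\end{algorithmic}
\end{algorithm}

When $p=0$, we allow every $\ell\ge1$ and read $\sigma_t^0=1$. When $p>0$, we require $\ell\ge6$ and skip the step if $\sigma_t=0$. We count queries by $Q=\ell T$; the number of function evaluations lies between $Q$ and $3Q$.

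Put $\bar\alpha=\alpha/\sqrt\ell$, and let $\bU_t$ be the standard Gaussian matrix with columns $\bu_{t,i}=\sqrt\ell\,\s_{t,i}$. Let $\y_t\in\RR^\ell$ have entries $(f(\x_t+\bar\alpha\bu_{t,i})-f(\x_t))/\bar\alpha$. Then $\g(\x_t)=\bU_t\y_t/\ell$ and $\sigma_t^p=(\bar\alpha\sd(\y_t))^p$, so the update becomes
\begin{equation}\label{eq:b}
\x_{t+1}=\x_t-\bU_t\bb_t,\qquad\bb_t=\frac{h_t}{\ell}\Psi(\y_t),\qquad\Psi(\y)=\frac{\y}{\sd(\y)^p},\qquad h_t=\frac{\eta_t}{\bar\alpha^{\,p}} .
\end{equation}

\section{Convergence Analysis for Convex Problems}

In this section, Assumptions~\ref{ass:smooth} and~\ref{ass:init} hold and $h_t=h$ is constant. We write
\[
F_t=f(\x_t)-f^*,\qquad G_t=\norm{\nabla f(\x_t)},\qquad\zeta=L+\tau/\ell .
\]

\subsection{Properties of Estimated Gradient and Standard Deviation}

Let $\bn_t=\nabla f(\x_t)/G_t$, $\bP_t=\bI-\bn_t\bn_t^\top$ and $\z_t=\bU_t^\top\bn_t$. Given the past, $\z_t\sim\cN(\bm0,\bI_\ell)$, and $\bP_t\bU_t$ is centered and independent of $\z_t$. Define
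\[
v_t=hG_t^{1-p},\qquad\bb_t^0=\frac{v_t}\ell\Psi(\z_t),\qquad A_t=\frac{\rms(\z_t)^2}{\sd(\z_t)^p},\qquad
Z_t=Lv_t^2A_t^2+\big\|\bH^{1/2}\bP_t\bU_t\big\|^2\norm{\bb_t^0}^2 .
\]
If $G_t=0$, take $\bn_t=\be_1$ and $v_t=0$. The vector $\bb_t^0$ is what $\bb_t$ would be with exact directional derivatives. It satisfies $\ip{\z_t,\bb_t^0}=\norm{\z_t}\norm{\bb_t^0}=v_tA_t$.

\begin{lemma}\label{lem:moments}
There are constants $c_0,C_0$ such that $\PP_t(A_t<c_0)\le1/200$ and $\EE_tZ_t\le C_0\zeta v_t^2$.
\end{lemma}
\begin{proof}
We have $A_t\ge\rms(\z_t)^{2-p}/2\ge\min\{1,\rms(\z_t)^2\}/2$, so the first claim follows from Lemma~\ref{lem:small}. The same lemma bounds $\EE_t\sd(\z_t)^{-q}$ for $q\le9/2$, and each fixed moment of $\rms(\z_t)$ is bounded uniformly in $\ell$. Since $2p\le4$, H\"older's inequality gives
\[
\EE_tA_t^2\le C,\qquad \EE_t\norm{\bb_t^0}^2=\frac{v_t^2}{\ell}\,\EE_t\frac{\rms(\z_t)^2}{\sd(\z_t)^{2p}}\le\frac{Cv_t^2}{\ell}.
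\]
By Lemma~\ref{lem:gauss}(b), $\EE_t\|\bH^{1/2}\bP_t\bU_t\|^2\le3\ell\zeta$. Independence of $\bP_t\bU_t$ and $\z_t$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:alpha}
Suppose that $\alpha\le10^{-6}\eps/(\tau RQ^{5/2})$. With probability at least $0.98$,
\begin{equation}\label{eq:rel}
\norm{\bb_t-\bb_t^0}\le\frac{\norm{\bb_t^0}}{2\sqrt Q}\qquad\text{for all }t<T\text{ with }G_t\ge\frac{\eps}{3R}.
\end{equation}
\end{lemma}
\begin{proof}
By Markov's inequality, $\sum_{t,i}\norm{\bu_{t,i}}_{\bH}^2\le100Q\tau$ with probability at least $0.99$. Lemma~\ref{lem:small} gives $\PP_t(\sd(\z_t)\le u)\le5u$, so $\min_t\sd(\z_t)\ge1/(500T)$ with probability at least $0.99$. Assume both bounds, and let $G_t\ge\eps/(3R)$.

The $i$-th entry of $\y_t-G_t\z_t$ lies in $[0,\bar\alpha\norm{\bu_{t,i}}_{\bH}^2/2]$ by Assumption~\ref{ass:smooth}. With $\delta=1/(8\sqrt Q)$, the condition on $\alpha$ gives
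\[
\norm{\y_t-G_t\z_t}\le50\bar\alpha Q\tau\le\delta\sd(G_t\z_t)\le\delta\norm{G_t\z_t}.
\]
Hence $\sd(\y_t)/\sd(G_t\z_t)\in[1-\delta,1+\delta]$, and
\[
\frac{\norm{\Psi(\y_t)-\Psi(G_t\z_t)}}{\norm{\Psi(G_t\z_t)}}\le\frac{1+\delta}{(1-\delta)^2}-1\le4\delta .
\]
This is \eqref{eq:rel}, because $\bb_t^0=(h/\ell)\Psi(G_t\z_t)$.
\end{proof}

\subsection{Events}

Let $V_t=\sum_{s<t}v_s^2$ and $\bar V=c_1\eps/\zeta$, where $c_1=\min\{1,1/(900C_0)\}$. Let $\rho$ be the first $t$ such that
\begin{equation}\label{eq:rho}
t=T,\qquad\text{or}\qquad G_t<\eps/(3R),\qquad\text{or}\qquad V_{t+1}>\bar V .
\end{equation}
The indicator of $\{t<\rho\}$ is predictable, and $V_\rho\le\bar V$. Let $\cE_1$ be the event \eqref{eq:rel}, and define
\begin{align*}
\cE_2&=\Big\{\sum_{t<\rho}Z_t\le\frac\eps9\Big\},&
\cE_3&=\Big\{\max_{t\le\rho}\Big\|\sum_{s<t}\bP_s\bU_s\bb_s^0\Big\|_{\bH}^2\le\frac\eps9\Big\},\\
\cE_4&=\Big\{\sum_{t<T}A_t\ge\frac{c_0T}2\Big\},&
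\cE_5&=\Big\{V_\rho<\frac{\bar V}2\ \text{ or }\ \sum_{t<\rho}v_t^2A_t\ge\frac{c_0\bar V}4\Big\}.
\end{align*}

\begin{lemma}\label{lem:events}
Under the condition of Lemma~\ref{lem:alpha}, all five events hold with probability at least $0.9$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:moments} gives $\EE\sum_{t<\rho}Z_t\le C_0\zeta\bar V\le\eps/900$. The sum in $\cE_3$, stopped at $\rho$, is a martingale whose increments have squared $\bH$-norm at most $Z_s$. By the inequalities of Markov and Doob, $\cE_2$ and $\cE_3$ each fail with probability at most $0.01$. The same holds for $\cE_4$ and $\cE_5$ by Lemma~\ref{lem:weights}, with weights $1$ and $v_t^2$ respectively.
\end{proof}

\subsection{Descent Analysis and Main Results}

The distance $\norm{\x_t-\x^*}$ can grow with $d$. We therefore compare $\x_t$ with a point that starts at $\x^*$ and receives the same sideways noise as the iterates. For $\beta\in\{\theta,-\theta\}$, let $m_\beta=\Delta$ if $\beta\ge0$ and $m_\beta=\eps$ otherwise, and define
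\begin{equation}\label{eq:K}
K_\beta=2k^{(1+\beta)/2}m_\beta^{\beta}R^{1-\beta},\qquad\text{so that}\qquad K_\theta K_{-\theta}=4R^2\Phi_p .
\end{equation}
The next lemma is deterministic.

\begin{lemma}\label{lem:path}
Suppose that $F_t>\eps$ for $t\le N$, and that $\x_{t+1}=\x_t-a_t\bn_t-\bw_t$ for $t<N$, where $a_t\ge0$ and $\bw_t\perp\bn_t$. Suppose also that
\begin{equation}\label{eq:cond}
\max_{t\le N}\Big\|\sum_{s<t}\bw_s\Big\|_{\bH}^2\le\eps,\qquad\sum_{t<N}\norm{\x_{t+1}-\x_t}_{\bH}^2\le2\eps,\qquad\sum_{t<N}a_t^2\le R^2 .
\end{equation}
Then $\eps/(3R)\le G_N\le2\sqrt{L\Delta}$, and $\sum_{t<N}a_tG_t^\beta\le K_\beta$ for $\beta=\pm\theta$.
\end{lemma}
\begin{proof}
Let $\x_t^*=\x^*-\sum_{s<t}\bw_s$ and $\bd_t=\x_t-\x_t^*$. Smoothness at $\x^*$ gives $f(\x_t^*)-f^*\le\eps/2$. By convexity,
\begin{equation}\label{eq:cvx}
G_t\ip{\bn_t,\bd_t}\ge F_t-\eps/2\ge F_t/2\qquad(t\le N).
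\end{equation}
Since $\bd_{t+1}=\bd_t-a_t\bn_t$, we get $\norm{\bd_{t+1}}^2\le\norm{\bd_t}^2-a_tF_t/G_t+a_t^2$. Summing gives
\begin{equation}\label{eq:one}
\norm{\bd_N}^2+\sum_{t<N}a_t\frac{F_t}{G_t}\le2R^2 .
\end{equation}
Together with \eqref{eq:cvx}, this yields $G_N\ge\eps/(2\sqrt2R)\ge\eps/(3R)$.

Since $\bw_t\perp\bn_t$, smoothness also gives
\begin{equation}\label{eq:descent}
F_{t+1}\le F_t-a_tG_t+\tfrac12\norm{\x_{t+1}-\x_t}_{\bH}^2 .
\end{equation}
Hence $F_N\le\Delta+\eps\le2\Delta$, and $G_N^2\le2LF_N\le4L\Delta$.

For $\beta=-1$, the bound on the sum follows from \eqref{eq:one} and $F_t>\eps$. Otherwise, put $\lambda=(1+\beta)/2\in(0,1]$ and $q=(1-\lambda)/\lambda$, so that $1-q=\beta/\lambda$. A primitive $\phi$ of $u^{-q}$ is concave, so $\phi(F_{t+1})-\phi(F_t)\le F_t^{-q}(F_{t+1}-F_t)$. Inserting \eqref{eq:descent} and summing, we obtain
\begin{equation}\label{eq:two}
\sum_{t<N}a_tG_tF_t^{-q}\le\int_\eps^\Delta u^{\beta/\lambda}\frac{du}u+\eps^{\beta/\lambda}\le2k\,m_\beta^{\beta/\lambda}.
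\end{equation}
Here we used that the integral is at most $m_\beta^{\beta/\lambda}\min\{\log\kappa,\lambda/\theta\}$. Finally,
$G_t^\beta=(G_tF_t^{-q})^\lambda(F_t/G_t)^{1-\lambda}$. H\"older's inequality with \eqref{eq:one} and \eqref{eq:two} gives
\[
\sum_{t<N}a_tG_t^\beta\le\big(2km_\beta^{\beta/\lambda}\big)^\lambda(2R^2)^{1-\lambda}=K_\beta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:init} hold, let $p\in[0,2]$, and put $c_2=\min\{c_0/16,1/3\}$. Run Algorithm~\ref{alg} with
\[
T=\Big\lceil\frac{17}{c_0c_1c_2}\cdot\frac{\zeta R^2\Phi_p}{\eps}\Big\rceil,\qquad
\alpha\le\frac{10^{-6}\eps}{\tau R(\ell T)^{5/2}},\qquad
\eta_t=\frac{c_1c_2\,\eps}{\zeta K_{1-p}}\Big(\frac\alpha{\sqrt\ell}\Big)^p .
\]
Then $\min_{t\le T}f(\x_t)-f^*\le\eps$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Suppose that $\cE_1,\dots,\cE_5$ hold and that $F_t>\eps$ for all $t\le T$. We show that none of the conditions in \eqref{eq:rho} holds at $t=\rho$, which is a contradiction. Note that $h=c_2\bar V/K_{1-p}$. Also, $\eps<F_0\le LR^2/2$, so $\bar V\le\eps/L\le\min\{\Delta/L,R^2\}$.

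First, we verify \eqref{eq:cond} for $N=\rho$. By \eqref{eq:b}, the step has components $a_t=\ip{\z_t,\bb_t}$ and $\bw_t=\bP_t\bU_t\bb_t$. For $t<\rho$, the event $\cE_1$ gives
\[
\tfrac12v_tA_t\le a_t\le\tfrac32v_tA_t,\qquad La_t^2+\norm{\bw_t}_{\bH}^2\le\tfrac94Z_t,\qquad
\norm{\bw_t-\bP_t\bU_t\bb_t^0}_{\bH}\le\frac{\sqrt{Z_t}}{2\sqrt Q}.
\]
By $\cE_2$, we have $\sum_{t<\rho}\norm{\x_{t+1}-\x_t}_{\bH}^2\le\frac92\sum_{t<\rho}Z_t\le\eps/2$ and $\sum_{t<\rho}a_t^2\le\eps/(4L)\le R^2$. By $\cE_2$, $\cE_3$ and the Cauchy--Schwarz inequality, $\|\sum_{s<t}\bw_s\|_{\bH}\le\sqrt\eps/3+\sqrt\eps/6$ for $t\le\rho$. Thus Lemma~\ref{lem:path} applies, and $G_\rho\ge\eps/(3R)$.

Next, use the lemma with $\beta=p-1$. Since $v_tG_t^{p-1}=h$, we get from \eqref{eq:K} that
\[
\sum_{t<\rho}A_t\le\frac{2K_{p-1}}h=\frac{8R^2\Phi_p}{c_2\bar V}<\frac{c_0T}2 .
\]
By $\cE_4$, it follows that $\rho<T$.

Finally, use the lemma with $\beta=1-p$. It gives $\sum_{t<\rho}v_t^2A_t\le2hK_{1-p}\le c_0\bar V/8$, so $V_\rho<\bar V/2$ by $\cE_5$. The two bounds on $G_\rho$ give
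\begin{align*}
v_\rho&\le\frac{c_2\bar V\,(2\sqrt{L\Delta})^\theta}{2\Delta^\theta R^{1-\theta}}\le\frac{c_2\bar V}{(\Delta/L)^{\theta/2}R^{1-\theta}}\le c_2\sqrt{\bar V}&&\text{if }p\le1,\\
v_\rho&\le\frac{c_2\bar V\,(3R/\eps)^\theta}{2\eps^{-\theta}R^{1+\theta}}\le\frac{3c_2\bar V}{2R}\le\frac32c_2\sqrt{\bar V}&&\text{if }p>1 .
\end{align*}
In both cases $v_\rho^2\le\bar V/4$, so $V_{\rho+1}\le\bar V$. This is the required contradiction, and Lemma~\ref{lem:events} completes the proof.
\end{proof}

\begin{remark}\label{rmk:upper}
For every batch size $\ell=\cO(\tau/L)$, Theorem~\ref{thm:upper} uses $Q=\cO(\tau R^2\Phi_p/\eps)$ queries. None of the parameters depends on $d$. Keeping the best of $\cO(\log(1/\delta))$ independent runs reduces the failure probability to $\delta$.
\end{remark}

\section{Lower Bounds for Convex Quadratic Problems}

We now allow any $\alpha>0$ and any predictable step sizes. The hard objectives have a few coordinates along which the method must travel, and many nearly flat coordinates that record its noise.

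\begin{assumption}\label{ass:hard}
The objective is $f(\x)=\frac12\x^\top\bH\x$ with $\bH=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succeq0$, and $\x_0=r(\be_1+\dots+\be_{2n})$ for some $r>0$ and $n\ge1$. In addition:
\begin{enumerate}
\item[(i)] $\lambda_{j+1}\le\lambda_j/2$ for $j<2n$, and $\lambda_{2n}r^2\ge16\eps$;
\item[(ii)] there are $D$ indices $j>2n$, called flat, with $\lambda_j\ge\mu>0$;
\item[(iii)] at least four eigenvalues of $\bH$ are no smaller than $\tr(\bH)/J$.
\end{enumerate}
\end{assumption}

We put $B=\eps/(\mu D)$. In the lemmas of this section, constants may depend on $J$. Theorem~\ref{thm:lower} uses $J=16$.

\subsection{Properties of Estimated Gradient and Standard Deviation}

Given the past, the entries of $\y_t$ are independent copies of $y=\ip{\nabla f(\x_t),\bu}+\frac{\bar\alpha}2\norm{\bu}_{\bH}^2$, where $\bu\sim\cN(\bm0,\bI_d)$. With $G_t=\norm{\nabla f(\x_t)}$, their variance and second moment are
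\[
\varsigma_t^2=G_t^2+\frac{\bar\alpha^2}2\sum_j\lambda_j^2,\qquad\nu_t^2=\varsigma_t^2+\frac{\bar\alpha^2}4\tr(\bH)^2 .
\]
Thus $G_t\le\nu_t$, and condition (iii) gives $c\nu_t\le\varsigma_t\le\nu_t$.

\begin{lemma}\label{lem:density}
The conditional density of $y$ is at most $C/\nu_t$.
\end{lemma}
\begin{proof}
Let $w=\bar\alpha\tr(\bH)$. A Gaussian integral in each coordinate, followed by condition (iii), gives
\begin{align*}
|\EE_te^{\mathrm i\omega y}|&=\prod_j(1+\bar\alpha^2\lambda_j^2\omega^2)^{-1/4}\exp\Big(-\frac{\omega^2(\partial_jf(\x_t))^2}{2(1+\bar\alpha^2\lambda_j^2\omega^2)}\Big)\\
&\le\frac{J^2}{1+w^2\omega^2}\exp\Big(-\frac{\omega^2G_t^2}{2(1+w^2\omega^2)}\Big)\le\frac{J^2}{1+\omega^2\nu_t^2/2}.
\end{align*}
The last step uses $e^{-u}\le1/(1+u)$ and $\nu_t^2\le G_t^2+w^2$. Fourier inversion finishes the proof.
\end{proof}

The next lemma assigns to each iteration an effective step size $\gamma_t$. It limits the progress in each coordinate and forces a minimum amount of noise.

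\begin{lemma}\label{lem:step}
There are constants $C_1,C_2,c_3$ such that, with $\gamma_t=C_1h_t\nu_t^{-p}$, for every coordinate $j$,
\begin{align}
|\EE_t\ip{\be_j,\bU_t\bb_t}|&\le\gamma_t\lambda_j|x_{t,j}|,\label{eq:drift}\\
\Var_t\ip{\be_j,\bU_t\bb_t}&\le C_2\gamma_t^2\nu_t^2/\ell,\label{eq:var}\\
\PP_t\big(\norm{\bb_t}^2<c_3\gamma_t^2\nu_t^2/\ell\big)&\le1/200.\label{eq:noise}
\end{align}
\end{lemma}
\begin{proof}
Condition on the past and drop the index $t$. Let $u_{ij}$ be the $j$-th entry of $\bu_i$, and put $X=\ell^{-1}\sum_iy_iu_{ij}$. Then $\ip{\be_j,\bU\bb}=hX\sd(\y)^{-p}$. We have $\EE X=\lambda_jx_j$, and $\Var X\le C\nu^2/\ell$ by independence and Lemma~\ref{lem:gauss}(c). This proves \eqref{eq:drift} and \eqref{eq:var} for $p=0$.

Let $p>0$, so that $\ell\ge6$. Put $S=\sd(\y)$ and $S'=\sd(y_2,\dots,y_\ell)$. Lemmas~\ref{lem:density} and~\ref{lem:small} give
\begin{equation}\label{eq:neg}
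\EE S^{-q}\le C\nu^{-q}\quad(0\le q\le9/2),\qquad\EE(S')^{-q}\le C\nu^{-q}\quad(0\le q\le3).
\end{equation}

For \eqref{eq:drift}, change the sign of $u_{1j}$. Since $\bH$ is diagonal, this replaces $\y$ by $\y'=\y-2\lambda_jx_ju_{1j}\be_1$. By exchangeability and symmetry,
\[
\EE\ip{\be_j,\bU\bb}=h\,\EE[u_{1j}\Psi_1(\y)]=\frac h2\,\EE\big[u_{1j}(\Psi_1(\y)-\Psi_1(\y'))\big].
\]
Both $\sd(\y)$ and $\sd(\y')$ are at least $S'/\sqrt2$, and they differ by at most $|y_1-y_1'|$. Therefore
\[
|\Psi_1(\y)-\Psi_1(\y')|\le C\lambda_j|x_j||u_{1j}|\big((S')^{-p}+|y_1|(S')^{-p-1}\big).
\]
Now $S'$ is independent of $\bu_1$, and $\EE[u_{1j}^2|y_1|]\le\sqrt3\,\nu$. So \eqref{eq:drift} follows from \eqref{eq:neg}.

For \eqref{eq:var}, use $|s^{-p}-1|\le|s^{-2}-1|$ for $s>0$, and $\lambda_j|x_j|\le\nu$, to write
\[
\big|XS^{-p}-\lambda_jx_j\varsigma^{-p}\big|\le|X-\EE X|\,S^{-p}+\nu\varsigma^{-p}\,|S^2-\varsigma^2|\,S^{-2}.
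\]
The variables $X-\EE X$ and $S^2-\varsigma^2$ are centered Gaussian polynomials of degree at most four. The sample variance satisfies $\Var(S^2)\le\EE(y-\EE y)^4/\ell\le C\nu^4/\ell$. By Lemma~\ref{lem:gauss}(c), their $L^{18}$ norms are at most $C\nu/\sqrt\ell$ and $C\nu^2/\sqrt\ell$. By \eqref{eq:neg}, the $L^{9/4}$ norms of $S^{-p}$ and $S^{-2}$ are at most $C\nu^{-p}$ and $C\nu^{-2}$. Since $\frac1{18}+\frac49=\frac12$, H\"older's inequality bounds the $L^2$ norm of the right side by $C\nu^{1-p}/\sqrt\ell$. This proves \eqref{eq:var}.

Finally, for every $p\in[0,2]$, we have $\norm{\bb}^2\ge h^2\rms(\y)^{2-2p}/(4\ell)$. By Markov's inequality and Lemma~\ref{lem:small}, $c\nu\le\rms(\y)\le20\nu$ with probability at least $199/200$. This proves \eqref{eq:noise}.
\end{proof}

\subsection{Events}

In this section, redefine
\[
V_t=\sum_{s<t}\gamma_s^2\nu_s^2,\qquad\bar V=\frac{32\ell B}{c_3},\qquad\rho=\min\{t:\ t=T\text{ or }V_{t+1}>\bar V\},
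\]
so that again $V_\rho\le\bar V$. Let $M_{t,j}=\sum_{s<t}\big(\ip{\be_j,\bU_s\bb_s}-\EE_s\ip{\be_j,\bU_s\bb_s}\big)$. Let $\bW\in\RR^{D\times Q}$ consist of the flat rows of $[\bU_0,\dots,\bU_{T-1}]$. Define
\begin{align*}
\hE_1&=\big\{\norm{\bW\bb}^2\ge D\norm{\bb}^2/4\text{ for all }\bb\in\RR^Q\big\},\\
\hE_2&=\Big\{\sum_{t<N}\norm{\bb_t}^2\ge16B\text{ for every }N\le T\text{ with }V_N\ge\bar V\Big\},\\
\hE_3&=\big\{|M_{t,j}|\le r/4\text{ for all }t\le\rho\text{ and }j\le2n\big\}.
\end{align*}

\begin{lemma}\label{lem:events2}
There is a constant $C_3$ such that, if $Q\le D/100$ and $r^2\ge C_3nB$, then all three events hold with probability at least $0.9$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gauss}(a) with $u=0.4\sqrt D\ge4$, the event $\hE_1$ fails with probability at most $e^{-8}$. By \eqref{eq:noise} and Lemma~\ref{lem:weights} with weights $\gamma_t^2\nu_t^2$, the event $\hE_2$ fails with probability at most $0.01$. By \eqref{eq:var}, Doob's inequality and a union bound, $\hE_3$ fails with probability at most $32nC_2\bar V/(\ell r^2)$. This is at most $0.01$ when $C_3$ is large enough.
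\end{proof}

\subsection{Noise Analysis and Main Results}

Call the step sizes \emph{$p$-monotone} if $p\le1$ and they are nonincreasing, or if $p\ge1$ and they are nondecreasing. Constant step sizes are $p$-monotone for every $p$.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:hard} hold with $r^2\ge C_3nB$. Take $\vartheta=\theta$ if the step sizes are $p$-monotone, or take $\vartheta=0$ for arbitrary predictable step sizes. If
\begin{equation}\label{eq:key}
Q\le\min\Big\{\frac D{100},\ \frac{c\,r^2}B\Big(\sum_{j=1}^n\lambda_j^{\vartheta}\Big)\Big(\sum_{j=n+1}^{2n}\lambda_j^{-\vartheta}\Big)\Big\},
\end{equation}
then, with probability at least $0.9$, we have $f(\x_t)>\eps$ for all $t\le T$.
\end{lemma}
\begin{proof}
Suppose that $\hE_1,\hE_2,\hE_3$ hold and that $f(\x_N)\le\eps$ for some $N\le T$.

First, we show that $N\le\rho$. The flat part of $\x_N$ is $-\bW(\bb_0,\dots,\bb_{N-1},\bm0)$. By $\hE_1$,
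\[
\eps\ge f(\x_N)\ge\frac{\mu D}8\sum_{t<N}\norm{\bb_t}^2 .
\]
The sum is therefore at most $8B$. By $\hE_2$ we have $V_N<\bar V$, and hence $N\le\rho$.

Next, let $\Gamma_t=\sum_{s<t}\gamma_s$. We claim that, for $j\le2n$,
\begin{equation}\label{eq:slow}
t\le\rho\ \text{ and }\ \Gamma_t\le\frac1{6\lambda_j}\qquad\Longrightarrow\qquad|x_{t,j}-r|\le\frac r2 .
\end{equation}
Indeed, if the conclusion holds at all earlier times, then \eqref{eq:drift} and $\hE_3$ give $|x_{t,j}-r|\le\lambda_j\Gamma_t\cdot3r/2+r/4\le r/2$. Whenever \eqref{eq:slow} applies, we have $\nu_t\ge G_t\ge\lambda_jr/2$ and $f(\x_t)\ge\lambda_jr^2/8>\eps$. It follows that $\Gamma_\rho\ge\Gamma_N>1/(6\lambda_{2n})$.

Let $t_1<\rho$ satisfy $\Gamma_{t_1}\le1/(6\lambda_n)<\Gamma_{t_1+1}$. The intervals $I_j=\big(\frac1{12\lambda_j},\frac1{6\lambda_j}\big]$ are disjoint by condition (i). They lie in $[0,\Gamma_{t_1+1})$ for $j\le n$, and in $[\Gamma_{t_1},\Gamma_\rho)$ for $n<j\le2n$. If $t<\rho$ and $[\Gamma_t,\Gamma_{t+1})$ meets $I_j$, then $\nu_t\ge\lambda_jr/2$. Hence, for every $q\in[0,2]$,
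\begin{equation}\label{eq:sums}
\sum_{t\le t_1}\gamma_t\nu_t^q\ge\frac{r^q}{48}\sum_{j=1}^n\lambda_j^{q-1},\qquad
\sum_{t_1\le t<\rho}\gamma_t\nu_t^q\ge\frac{r^q}{48}\sum_{j=n+1}^{2n}\lambda_j^{q-1}.
\end{equation}

Recall that $\gamma_t\nu_t^p=C_1h_t$. If $p\le1$ and $h_t$ is nonincreasing, then
\[
V_\rho\ge C_1h_{t_1}\sum_{t\le t_1}\gamma_t\nu_t^{2-p},\qquad\rho\ge\frac1{C_1h_{t_1}}\sum_{t_1\le t<\rho}\gamma_t\nu_t^p .
\]
If $p\ge1$ and $h_t$ is nondecreasing, the same inequalities hold with the two ranges of summation exchanged. For arbitrary step sizes, the Cauchy--Schwarz inequality gives $\rho V_\rho\ge(\sum_{t<\rho}\gamma_t\nu_t)^2$. In all three cases, \eqref{eq:sums} yields
\[
\frac{32BQ}{c_3}=T\bar V\ge\rho V_\rho\ge\frac{r^2}{48^2}\Big(\sum_{j=1}^n\lambda_j^{\vartheta}\Big)\Big(\sum_{j=n+1}^{2n}\lambda_j^{-\vartheta}\Big).
\]
This contradicts \eqref{eq:key} when $c$ is small enough. Lemma~\ref{lem:events2} completes the proof.
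\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa_0\eps\le\Delta\le\tau R^2$ and $d\ge12+\log\kappa$. For each $p\in[0,2]$, there is a convex quadratic $f_p$ on $\RR^d$, with an initial point, that satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:init} with $L=\tau$. With probability at least $0.9$, every iterate of Algorithm~\ref{alg} has error greater than $\eps$ in each of the following cases.
\begin{enumerate}
\item[(a)] The objective is $f_p$, the exponent is $p$, the step sizes are predictable and $p$-monotone, and
\[
Q\le c\min\{d,\ \tau R^2\Phi_p/\eps\}.
\]
\item[(b)] The objective is $f_1$, the exponent is any number in $[0,2]$, the step sizes are predictable, and
\[
Q\le c\min\{d,\ \tau R^2\log(\Delta/\eps)/\eps\}.
\]
\end{enumerate}
The batch size, the smoothing parameter and the step-size rule may all depend on the objective.
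\end{theorem}
\begin{proof}
With $k$ as in \eqref{eq:Phi}, let $n=\lceil k/4\rceil$, $r=R/\sqrt{2n}$, and
\[
\lambda_j=2^{1-j}\frac\Delta{4R^2}\quad(j\le n),\qquad\lambda_j=2^{2n-j}\frac{16\eps}{r^2}\quad(n<j\le2n).
\]
Give four further coordinates the eigenvalue $\tau/16$. Give the remaining $D=d-2n-4\ge d/2$ coordinates the eigenvalue $\mu=\tau/(4D)$.

Condition (i) reduces to $\lambda_{n+1}\le\lambda_n/2$, that is, to $64n4^n\le\kappa$. This holds for large $\kappa_0$, since $n\le1+\frac14\log\kappa$. Then $\sum_{j\le2n}\lambda_j\le\Delta/(2R^2)\le\tau/2$. Consequently $\tr(\bH)\le\tau$, $f(\x_0)\le\Delta$ and $\norm{\x_0}=R$, and condition (iii) holds with $J=16$. Also $B=4\eps/\tau\le4R^2/\kappa$, so $r^2\ge C_3nB$ for large $\kappa_0$.

We have $(n-1)\theta\le1/4$ and $\lambda_1/\lambda_{2n}=\kappa/(128n)$. Moreover $n\le k\le1/\theta$, so $(128n)^\theta\le128\,n^{1/n}\le256$. Therefore
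\[
\frac{r^2}B\Big(\sum_{j=1}^n\lambda_j^\theta\Big)\Big(\sum_{j=n+1}^{2n}\lambda_j^{-\theta}\Big)
\ge\frac{\tau R^2}{8n\eps}\cdot\frac{n^2}4\Big(\frac\kappa{128n}\Big)^\theta\ge c\,\frac{\tau R^2\Phi_p}\eps .
\]
Lemma~\ref{lem:key} with $\vartheta=\theta$ proves (a). The instance $f_1$ is built with $\theta=0$, so the same computation and Lemma~\ref{lem:key} with $\vartheta=0$ prove (b).
\end{proof}

Let $Q_p$ be the least $Q$ for which some choice of $\ell$, $T$, $\alpha$ and a constant step size reaches error $\eps$ with probability at least $1/2$ on every problem, of any dimension, satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:init} with $L=\tau$.

\begin{corollary}\label{cor:tight}
For $\kappa_0\eps\le\Delta\le\tau R^2$, uniformly in $p\in[0,2]$,
\[
Q_p=\Theta\left(\frac{\tau R^2}{\eps}\Big(\frac{\Delta}{\eps}\Big)^{|1-p|}\min\Big\{\log\frac{\Delta}{\eps},\frac{1}{|1-p|}\Big\}\right).
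\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} for $\ell=6$ with Theorem~\ref{thm:lower}(a) for $d\ge\tau R^2\Phi_p/\eps$.
\end{proof}

The separation also occurs for power-law spectra.

\begin{corollary}\label{cor:power}
Fix $a\in(1,2)$, let $\eps$ be small enough, and let $d\ge2\lceil\eps^{-2/a}\rceil$. Take $f(\x)=\frac12\sum_{j=1}^dj^{-a}x_j^2$ and $\x_0=\be_1+\be_m$, where $m=\lfloor(16\eps)^{-1/a}\rfloor$. To reach error $\eps$ with probability $1/2$, the vanilla method with nonincreasing predictable step sizes needs $\Omega(\eps^{-2/a})$ queries, while $\cO(\eps^{-1}\log(1/\eps))$ suffice for the adaptive method. The constants depend only on $a$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, because $\tau$, $R$ and $\Delta$ are bounded in terms of $a$. For the lower bound, relabel the coordinates and use $n=r=1$, $\lambda_1=1$ and $\lambda_2=m^{-a}\in[16\eps,64\eps]$. Let $D=\lceil\eps^{-2/a}\rceil$, and let the flat coordinates be $D+1,\dots,2D$, with $\mu=(2D)^{-a}$. Then $J$ depends only on $a$, and $B=\Theta(\eps^{2/a-1})$ tends to zero. For $\vartheta=1$, both terms in \eqref{eq:key} are $\Omega(\eps^{-2/a})$.
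\end{proof}

\begin{remark}
When $\Delta$ is comparable to $\tau R^2$, Corollary~\ref{cor:tight} gives $Q_0=\Theta(\kappa^2)$ and $Q_1=\Theta(\kappa\log\kappa)$. With exact gradients, a fixed step size solves the same problems in $\cO(\kappa)$ iterations. The gap is thus caused by the noise of the estimator. It requires high dimension, as it must in view of the $\cO(dLR^2/\eps)$ bound for the vanilla method.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower}(a) with $p=0$ covers linear and cosine decay, as well as AdaGrad-type scalar step sizes built from earlier batches. Part (b) also covers warm-up, moving averages of earlier batches, and the Polyak step size computed with the true gradient norm. Neither part covers momentum, weight decay, averaged outputs, or a line search on the current batch.
\end{remark}

\section{Conclusion}

In high dimension, noise placed in nearly flat directions remains there for the whole run, so the speed at which a ZO method travels affects its query complexity. We used this to determine the complexity of every normalization exponent in $[0,2]$ on smooth convex problems. The standard deviation is the only power without a polynomial loss, and no predictable step-size rule has a better worst-case order. This gives a reason for adaptive ZO methods that does not depend on unbounded curvature. Our results assume Gaussian directions and exact function values; other sketches and noisy evaluations are not treated here.

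\appendix
\section{Useful Lemmas}

\begin{lemma}[Standard Gaussian estimates]\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] \citep[Theorem II.13]{davidson2001} For $D\ge Q$ and $u\ge0$, the smallest singular value of a $D\times Q$ standard Gaussian matrix is at least $\sqrt D-\sqrt Q-u$ with probability at least $1-e^{-u^2/2}$.
\item[(b)] \citep[Proposition 10.1]{halko2011} If $\bM$ is fixed and $\bU$ is a $d\times\ell$ standard Gaussian matrix, then $\EE\norm{\bM\bU}\le\norm{\bM}_F+\sqrt\ell\norm{\bM}$. The Gaussian Poincar\'e inequality gives $\Var\norm{\bM\bU}\le\norm{\bM}^2$, so $\EE\norm{\bM\bU}^2\le3(\norm{\bM}_F^2+\ell\norm{\bM}^2)$.
\item[(c)] \citep[Chapter 5]{janson1997} If $X$ is a polynomial of degree at most $m$ in independent Gaussian variables and $q\ge2$, then $\norm{X}_{L^q}\le(q-1)^{m/2}\norm{X}_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:small}
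Let $y_1,\dots,y_\ell$ be independent, with densities bounded by $M$. Then
\[
\PP(\rms(\y)\le u)\le(5Mu)^\ell,\qquad\text{and, for }\ell\ge2,\qquad\PP(\sd(\y)\le u)\le(12Mu)^{\ell-1}.
\]
Consequently, $\EE\sd(\y)^{-q}\le CM^q$ if $\ell\ge6$ and $0\le q\le9/2$, or if $\ell\ge5$ and $0\le q\le3$.
\end{lemma}
\begin{proof}
A ball of radius $u\sqrt m$ in $\RR^m$ has volume at most $(\sqrt{2\pi e}\,u)^m$. This gives the first bound. Next, $\ell^{-1}\sum_{i,j}(y_i-y_j)^2=2(\ell-1)\sd(\y)^2$. So if $\sd(\y)\le u$, some $j$ satisfies $\sum_{i\ne j}(y_i-y_j)^2\le2(\ell-1)u^2$. Condition on $y_j$, apply the volume bound, and sum over the $\ell\le2^{\ell-1}$ choices of $j$. This gives the second bound. The moment bounds follow by integrating $\min\{1,12Mu\}^5$ or $\min\{1,12Mu\}^4$ against $qu^{-q-1}\,du$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\omega_t\ge0$ be predictable, let $X_t\ge0$ satisfy $\PP_t(X_t<c)\le1/200$, and fix $\bar\omega>0$. With probability at least $0.99$, every $N\le T$ with $\sum_{t<N}\omega_t\ge\bar\omega$ satisfies $\sum_{t<N}\omega_tX_t\ge c\bar\omega/2$.
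\end{lemma}
\begin{proof}
The weights $\omega_t'=\min\{\omega_t,(\bar\omega-\sum_{s<t}\omega_s)_+\}$ are predictable and sum to at most $\bar\omega$. Hence $Y=\sum_{t<T}\omega_t'\mathbf 1\{X_t<c\}$ has mean at most $\bar\omega/200$, and $Y\le\bar\omega/2$ with probability at least $0.99$. If $\sum_{t<N}\omega_t\ge\bar\omega$, then $\sum_{t<N}\omega_t'=\bar\omega$. On the event just described, $\sum_{t<N}\omega_tX_t\ge c(\bar\omega-Y)\ge c\bar\omega/2$.
\end{proof}

\end{document}
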